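# The Optimal Trade-off Between Complexity and Delay in Quickest Detection of Time-Varying False Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential detection of time-varying false data injection attacks in a dynamic linear regression model with $M$ meters and $d$ residual degrees of freedom. Zhang and Wang proposed a linear-cost test whose delay guarantee is proportional to the false alarm period $\gamma$. We first give explicit tests of the same cost with delay $O(\log\gamma)$. We then show that, for every model, every $\gamma$ and every budget $B\ge M^2$, some CUSUM test with $O(B)$ operations per sample has delay within a factor $O(1+d/\log B)$ of the minimax delay. This factor is optimal for tests implemented by circuits, if exponentially secure linear-size pseudorandom generators exist. Assuming only one-way functions, tests of polynomial cost must lose a factor $M^{1-\varepsilon}$ in some models, even at a fixed signal-to-noise ratio.

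## I. Introduction

The control center of a power grid must keep checking whether its meter readings agree with some state of the network. That state drifts in an unknown way, and an attacker may change both the attacked meters and the injected values at every instant. A monitoring rule needs rare false alarms, a short delay, and little computation per sample.

Zhang and Wang [1] posed this problem for dynamic linear regression. Their generalized CUSUM test searches through exponentially many sets of meters, while their relaxed test (RGCUSUM) needs $O(M)$ operations per residual vector. Their Theorem 1 shows that a threshold proportional to $\gamma$ meets the false alarm constraint. Their Theorem 2 bounds the delay by a multiple of the threshold, neglecting the overshoot. The resulting guarantee is $O(\gamma)$, and it is not compared with the best possible delay. This paper determines how much delay a given saving in computation must cost in the worst case.

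### A. Summary of Results and Main Contributions

Let $J^*(\gamma)$ be the minimax delay when computation is unrestricted.

1. **Linear cost (Theorem 1).** An explicit test with the cost of RGCUSUM has delay $O(\log\gamma)$, with no approximation. RGCUSUM has delay $\Omega(\gamma)$ for every admissible threshold. Well above a sharp signal-to-noise threshold, a linear-cost test nearly attains the leading constant of $J^*(\gamma)$.
2. **Any budget (Theorem 2).** With $O(B)$ operations per sample, delay $C(1+d/\log B)J^*(\gamma)$ is achievable. The constant $C$ is universal, and the bound holds for every $\gamma>1$.
3. **Matching lower bounds (Theorems 3 and 4).** The order of this factor cannot be reduced. A loss of $M^{1-\varepsilon}$ persists at polynomial cost when the attack amplitude is a fixed fraction of the noise level.

The upper bounds are unconditional. The coefficients in Theorem 2 are chosen offline, and that cost is not counted. The lower bounds also allow unlimited offline design. They rest on cryptographic assumptions and concern specially constructed model matrices, not physical grid topologies.

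### B. Related Work

The two tests of [1] are studied further in [2]. Without computational restrictions, minimax robust change detection is treated in [3], [4]. Closest to our setting is the work of Rovatsos, Moustakides and Veeravalli [5]. For an arbitrarily moving anomaly, they prove exact or first-order optimality of a CUSUM test that mixes over all placements. Such a mixture can have exponentially many terms. Cao et al. [6] construct affine and quadratic detectors by convex optimization, with near-optimality guarantees for affine detectors when the signals form a given finite union of convex sets. We know of no earlier matching bounds on the delay as a function of the computation per sample in the model of [1].

Several ingredients come from earlier work. Soft thresholding has been used for stream monitoring [7], and the level $\sqrt{2\log d}$ is familiar from sparse detection [8]. We use Lai's window argument [9] and Maurey's sampling argument [10]. We tune the order of an affinity to the error level, as in [11]. Our lower bounds replace a distribution by a computationally indistinguishable one of small relative entropy. This idea underlies pseudoentropy [12] and the hypothesis-testing separations of Meyer et al. [13]. Here the hard distribution must be realized inside the attack model, without creating other attacks that are statistically hard to detect. For this we also adapt second-moment calculations for hidden paths [14] and indistinguishability amplification [15].

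Section II states the problem, and Section III introduces the tests. Section IV analyzes them, Section V proves the lower bounds, and Section VI concludes.

## II. Problem Statement and Background

### A. Problem Statement

As in [1], the readings are
$$x^{(t)}=H\theta^{(t)}+a^{(t)}\mathbb 1\{t\ge t_a\}+z^{(t)} .$$
The known matrix $H\in\mathbb R^{M\times N}$ has rank $N$, where $1\le N<M$. The states $\theta^{(t)}$ are unknown, and the $z^{(t)}$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I)$. We choose units so that $\sigma=1$.

Let $V$ be the orthogonal complement of the column space of $H$, and let $d=M-N$. Let $P$ be the orthogonal projection onto $V$, with rows $p_i^T$. The residual is $y^{(t)}=Px^{(t)}$. Given $0<\rho_L\le\rho_U<\infty$, the vectors $\mu^{(t)}=Pa^{(t)}$ vary arbitrarily in
$$S=\{\mu\in V\setminus\{0\}:\ |\mu_i|\in\{0\}\cup[\rho_L,\rho_U]\text{ for all }i\}.$$
This set is compact and symmetric, and we assume that it is nonempty. Put
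$$r=\min_{\mu\in S}\|\mu\|,\qquad r_0=\rho_L/\max_i\|p_i\| .$$
Since $\mu_i=\langle p_i,\mu\rangle$, we have $r\ge r_0\ge\rho_L$.

For a single sample, $\mathbb E_\mu$ refers to $x\sim\mathcal N(\mu,\mathbf I)$ and $y=Px$. We write $\mathbb E_\pi$ when $\mu$ is drawn from a prior $\pi$. Define
$$L_\pi(x)=\int e^{\langle\mu,x\rangle-\|\mu\|^2/2}\,\pi(d\mu),\qquad \mathrm{KL}(\pi)=\mathbb E_\pi\log L_\pi .$$
Logarithms are natural. Gaussian integration and Jensen's inequality give
$$\mathbb E_0L_\pi L_{\pi'}=\iint e^{\langle\mu,\mu'\rangle}\,\pi(d\mu)\pi'(d\mu'),\qquad \mathrm{KL}(\pi)\le\log\mathbb E_0L_\pi^2\le\mathbb E_0L_\pi^2-1. \tag{1}$$

### B. Quickest Detection

For a possibly randomized stopping time $T\ge1$, let
$$J(T)=\sup\ \operatorname{ess\,sup}\ \mathbb E\big[(T-t_a+1)^+\mid\mathcal F_{t_a-1}\big],$$
where the supremum is over $t_a$, the states and the admissible attack sequences. Let $J^*(\gamma)$ be the infimum of $J(T)$ subject to $\mathbb E_\infty T\ge\gamma$ for all state sequences. Here $\mathbb E_\infty$ denotes expectation under no attack, and $\gamma>1$. Clearly $1\le J^*(\gamma)\le\lceil\gamma\rceil$.

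We use four classical facts.

- **(F1)** A random walk with i.i.d. increments $X$ of mean $I>0$ reaches a level $h>0$ in expected time at most $h/I+\mathbb EX^2/I^2$ [16].
- **(F2)** Lorden's lower bound [17], applied to a constant attack of norm $r$, gives $J^*(\gamma)\ge(2-o(1))r^{-2}\log\gamma$ as $\gamma\to\infty$.
- **(F3)** If $f\ge0$ is even and has convex superlevel sets, then $\mathbb E_\mu f\le\mathbb E_0f$ (Anderson's inequality [18]).
- **(F4)** Suppose that unit vectors $e_i\in V$ and weights $c_i>0$ satisfy $\sum_ic_ie_ie_i^T=P$. Then $\mathbb E_0\prod_if(\langle e_i,y\rangle)^{c_i}\le(\mathbb Ef(Z))^d$ for measurable $f\ge0$ and $Z\sim\mathcal N(0,1)$. This is the Gaussian form of the geometric Brascamp–Lieb inequality [19].

### C. Computational Complexity

In the upper bounds we count arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$.

The lower bounds apply to *$B$-gate tests*. Such a test has one Boolean circuit with at most $B$ gates for each time instant. A gate is one of the following:

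- a random bit;
- an arbitrary $\{0,1\}$-valued Borel function of one current reading $x_i^{(t)}$;
- any Boolean function of two earlier gates in the current or preceding circuit.

One gate signals the alarm. The circuits may depend arbitrarily on $t$, $\gamma$ and the model. Proposition 1 below converts our tests to this form.

## III. Sequential Attack Detection Based on Scores of Prescribed Cost

### A. CUSUM Test with a General Score

Given a score $\ell$ and an integer period $q\ge1$, let $W_0=0$ and
$$W_t=\ell(y^{(t)})+\begin{cases}\max\{W_{t-1},0\},&q\text{ divides }t-1,\\ W_{t-1},&\text{otherwise.}\end{cases}$$
The test stops at
$$T=\min\{t:W_t\ge h\},\qquad h=\log\big(1+(\gamma-1)/q\big). \tag{2}$$
For $q=1$ this is the usual CUSUM test with threshold $\log\gamma$.

### B. Three Scores

With $\lambda=\sqrt{2\log(2d)}$, the *soft-threshold score* is
$$\ell_{\rm soft}(y)=\frac12\sum_{i=1}^M\big(|y_i|-\lambda\|p_i\|\big)_+^2-\frac12 .$$
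For a symmetric operator $A$ on $V$ with eigenvalues in $[0,1/2]$, the *quadratic score* is
$$\ell_A(y)=\tfrac12\langle y,Ay\rangle+\tfrac12\log\det(\mathbf I-A).$$
For $v_1,\dots,v_K\in V$, $\alpha\in[0,1]$ and $\eta\in[0,1/2]$, the *sampled score* is
$$\ell_{\rm mix}=\tfrac12\big(\alpha\log\widehat F+\ell_{\eta\mathbf I}\big),\qquad \widehat F(y)=\frac12+\frac1{2K}\sum_{j=1}^Ke^{-\|v_j\|^2/2}\cosh\langle v_j,y\rangle .$$

Given the residual, $\ell_{\rm soft}$ and $\ell_{\eta\mathbf I}$ cost $O(M)$ operations, as RGCUSUM does. Including the projection, $\ell_A$ costs $O(M^2)$ and $\ell_{\rm mix}$ costs $O(M^2+KM)$.

## IV. Performance Analysis of the Proposed Tests

We begin with the exponential moments of the scores.

**Lemma 1.** *All three scores satisfy $\mathbb E_0e^{\ell}\le1$. For $\mu\in V$ and $0<s\le1$,*
$$\mathbb E_\mu e^{-s\ell_A}\le\exp\Big\{-s\Big(\tfrac13\langle\mu,A\mu\rangle-\|A\|_F^2\Big)\Big\}. \tag{3}$$

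*Proof.* Let $f(z)=\exp\{(|z|-\lambda)_+^2/2\}$. Then
$$\mathbb Ef(Z)\le1+\frac{2e^{-\lambda^2/2}}{\lambda\sqrt{2\pi}}\le1+\frac1{2d}.$$
Apply (F4) with $e_i=p_i/\|p_i\|$ and $c_i=\|p_i\|^2$, omitting zero rows. This gives $\mathbb E_0e^{\ell_{\rm soft}}\le1$.

Gaussian integration gives $\mathbb E_0e^{\ell_A}=1$ and $\mathbb E_0\widehat F=1$. The Cauchy–Schwarz and Jensen inequalities then give $\mathbb E_0e^{\ell_{\rm mix}}\le1$.

For (3), diagonalize $A$. An eigenvalue $a$, with corresponding coordinate $b$ of $\mu$, contributes
$$-\frac{sab^2}{2(1+sa)}-\frac12\log(1+sa)-\frac s2\log(1-a)$$
to $\log\mathbb E_\mu e^{-s\ell_A}$. We have $1+sa\le3/2$, $\log(1+sa)\ge sa-s^2a^2/2$ and $-\log(1-a)\le a+a^2$. The contribution is therefore at most $-sab^2/3+sa^2$. ∎

### A. Conditions to Meet the False Alarm Constraint

**Lemma 2.** *If $\mathbb E_0e^\ell\le1$, the test (2) satisfies $\mathbb E_\infty T\ge\gamma$. If, for some $s,I>0$,*
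$$\mathbb E_\mu e^{-s\ell}\le e^{-sI}\quad\text{for all }\mu\in S, \tag{4}$$
*then $J(T)\le q+(h+1/s)/I$.*

*Proof.* The statistic $W_t$ is the largest of the sums $\sum_{i=k+1}^t\ell(y^{(i)})$ over multiples $k$ of $q$ in $[0,t)$. Let $R_t$ be the sum of their exponentials. Under no attack, $R_t-\lceil t/q\rceil$ is a supermartingale. If $\mathbb E_\infty T<\infty$, optional stopping and Fatou's lemma give
$$e^h\le\mathbb E_\infty\lceil T/q\rceil\le(\mathbb E_\infty T+q-1)/q .$$
This is the first claim.

For the second, let $k$ be the least multiple of $q$ with $k\ge t_a-1$. Markov's inequality gives
$$\mathbb P(T>k+j\mid\mathcal F_{t_a-1})\le\min\{1,e^{s(h-jI)}\}.$$
The sum over $j\ge0$ is at most $1+(h+1/s)/I$, and $k-t_a+1\le q-1$. ∎

### B. Upper Bound on the Detection Delay at Linear Cost

**Theorem 1.** *The following tests, with $q=1$, satisfy $\mathbb E_\infty T\ge\gamma$.*

*(a) In every model, the score $\ell_{\eta\mathbf I}$ with $\eta=\min\{1/2,\ r_0^2/(6d)\}$ gives*
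$$J(T)\le1+(1+\log\gamma)\max\{12/r_0^2,\ 36d/r_0^4\}.$$

*(b) Suppose that $r_0>\lambda+1$, and let $\kappa=\big((r_0-\lambda)^2-1\big)/r_0^2$. The score $\ell_{\rm soft}$ gives*
$$J(T)\le\frac{2\log\gamma}{\kappa r^2}+\Big(1+\frac2{\kappa r^2}\Big)^2,\qquad \limsup_{\gamma\to\infty}\frac{J(T)}{J^*(\gamma)}\le\frac1\kappa .$$

*Proof.* The false alarm claim follows from Lemmas 1 and 2. In (a), inequality (3) gives (4) with $s=1$ and $I=\eta r_0^2/6$.

For (b), put $\beta=\lambda/r_0$, $I=\kappa r^2/2$ and $w=\sqrt{2I+1}$. Since $r\ge r_0$, we have $w\le(1-\beta)r$. For $\mu\in S$, let $v=w\mu/\|\mu\|$. For every $i$,
$$\tfrac12(|y_i|-\lambda\|p_i\|)_+^2\ge v_iy_i-\tfrac12v_i^2-\lambda\|p_i\||v_i| .$$
On the support of $\mu$ we have $\lambda\|p_i\|\le\beta|\mu_i|$. Summing over $i$ gives
$$\ell_{\rm soft}(y)\ge(1-\beta)w\|\mu\|-\tfrac12w^2-\tfrac12+wZ\ge I+wZ,$$
where $Z=\langle\mu,y-\mu\rangle/\|\mu\|$ is standard normal. Under any attack sequence, the scores thus dominate i.i.d. $\mathcal N(I,2I+1)$ variables. Apply (F1) and (F2). ∎

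The soft-threshold test uses neither $\rho_L$ nor $\rho_U$, and $\kappa\to1$ as $r_0/\lambda\to\infty$.

*Remark 1.* No choice of threshold gives RGCUSUM a logarithmic delay. Its statistic is a sum of nonnegative increments [1]. Under no attack these are i.i.d., with positive mean and finite variance. By (F1), its threshold must be $\Omega(\gamma)$. Under a constant attack the increments have finite mean, so Wald's identity gives delay $\Omega(\gamma)$.

*Remark 2.* The level $\lambda$ is sharp for approaching the delay $2r^{-2}\log\gamma$. Let $V$ consist of the vectors that are constant on each of $d$ equally large groups of meters, so that $r=r_0$. Let $\pi$ be uniform on the $d$ attacks equal to $\rho_L$ on a single group. Jensen's inequality, applied to the other groups, gives for $0<s\le1$
$$\mathrm{KL}(\pi)\le\mathbb E\log\big(1+e^{r^2/2+rZ}/d\big)\le s^{-1}d^{-s}e^{s(1+s)r^2/2}.$$
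If $r_0\le(1-\varepsilon)\lambda$, a small fixed $s$ makes this polynomially small in $d$. Lemma 4 below then gives $J^*(\gamma)\ge d^{c(\varepsilon)}\log\gamma$, with $c(\varepsilon)>0$, for large $d$ and all sufficiently large $\gamma$.

### C. Upper Bound on the Detection Delay for an Arbitrary Budget

To compete with an unknown optimal rule, we first extract a fixed-sample test from it.

**Lemma 3.** *Let $\mathbb E_\infty T\ge\gamma$, and let $\nu<\gamma$ be a positive integer. There is a test $\phi:(\mathbb R^M)^\nu\to[0,1]$ with the following properties.*

- *Its mean is at most $\nu/\gamma$ under pure noise.*
- *Its mean is at least $1-J(T)/\nu$ whenever the $\nu$ sample means lie in $S$.*
- *If $T$ is a $B$-gate test, then $\phi$ is an average of circuits with at most $2\nu B$ gates.*

*Proof.* Take $\theta^{(t)}\equiv0$. Some $j\ge0$ satisfies $\mathbb P_\infty(T>j\nu)>0$ and
$$\mathbb P_\infty(T\le(j+1)\nu\mid T>j\nu)\le\nu/\gamma .$$
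Otherwise we would have $\mathbb E_\infty T<\nu\sum_{j\ge0}(1-\nu/\gamma)^j=\gamma$.

Let $\phi$ be the conditional probability of stopping in this window, given $T>j\nu$ and the readings in the window. The second property is Markov's inequality with $t_a=j\nu+1$. For the third, fix the past, concatenate the $\nu$ circuits, and take the OR of their alarm gates. ∎

**Theorem 2.** *There is a universal constant $C$ with the following property. For every $H,\rho_L,\rho_U$, every $\gamma>1$ and every $B\ge M^2$, some test using $O(B)$ operations per sample satisfies*
$$\mathbb E_\infty T\ge\gamma,\qquad J(T)\le C\Big(1+\frac d{\log B}\Big)J^*(\gamma).$$

*Proof.* Let $\nu=\lceil32J^*(\gamma)\rceil$. If $\gamma<16\nu$, the rule $T=\lceil\gamma\rceil$ suffices. Otherwise put
$$s=\frac{\log4}{\log(\gamma/\nu)}\le\frac12,\qquad D=\frac1{2\nu s},\qquad \tau=\min\Big\{d,\ 1+\frac{\log B}6\Big\},\qquad I=\frac{D\tau}{1152\,d}.$$

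*Step 1: every prior carries information at least $D$.* Apply Lemma 3 to a feasible rule with delay at most $2J^*(\gamma)$. The resulting test $\phi$ has power at least $15/16$. For any prior $\pi$ on $S$, Hölder's inequality gives
$$(\mathbb E_0L_\pi^{1-s})^\nu=\mathbb E_0\big[(L_\pi^{\otimes\nu})^{1-s}\big(\phi+(1-\phi)\big)\big]\le(\nu/\gamma)^s+16^{-(1-s)}\le\tfrac12 .$$
Since $2^{-1/\nu}\le1-1/(2\nu)$ and $1-L^{-s}\le s\log L$, it follows that
$$\mathbb E_\pi L_\pi^{-s}\le1-sD,\qquad \mathrm{KL}(\pi)\ge D. \tag{5}$$
Taking point masses shows that $\|\mu\|^2\ge2D$ on $S$.

*Step 2: a score satisfying (4).* Write $S_a=\{\mu\in S:\|\mu\|^2\le a\}$. There are three cases.

**Case 1: $S_\tau$ is empty.** Take $A=\eta\mathbf I$ with $\eta=\tau/(6d)$. For $\mu\in S$,
$$\tfrac13\eta\|\mu\|^2-\eta^2d\ge\tfrac16\eta\|\mu\|^2\ge\frac{D\tau}{18d}\ge I .$$
So (3) gives (4).

**Case 2: $D\le1/\tau$.** Let $\Sigma$ be the point of least Frobenius norm in the convex hull of $\{\mu\mu^T:\mu\in S_1\}$. Write $\Sigma=\int\mu\mu^T\,\pi(d\mu)$ with $\pi$ symmetric on $S_1$. By (1), (5) and the bound $\cosh u-1\le u^2$ on $[-1,1]$,
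$$D\le\iint\big(\cosh\langle\mu,\mu'\rangle-1\big)\,\pi(d\mu)\pi(d\mu')\le\|\Sigma\|_F^2 .$$
Minimality gives $\langle\mu,\Sigma\mu\rangle\ge\|\Sigma\|_F^2$ on $S_1$. Put
$$b=\sqrt{D\tau/d}\le\min\{\sqrt D,\ d^{-1/2}\},\qquad A=\frac b{24}\Big(\frac\Sigma{\|\Sigma\|_F}+\frac{\mathbf I}{\sqrt d}\Big),$$
omitting the first term if $S_1$ is empty. The first term gives $\langle\mu,A\mu\rangle\ge b^2/24$ on $S_1$, and the second gives the same bound on $S\setminus S_1$. Also $\|A\|_F\le b/12\le1/2$. Hence (3) gives (4), because $b^2/72-b^2/144\ge I$.

**Case 3: $S_\tau$ is nonempty and $D>1/\tau$.** Here $D\le\tau/2$. Choose a symmetric prior $\pi$ on $S_\tau$ that maximizes $\mathbb E_0F^{1-s}$, where $F=(1+L_\pi)/2$. A maximizer exists by weak compactness and dominated convergence. Define $\Delta$ by $\mathbb E_\pi F^{-s}=1-s\Delta$. We claim that
$$\Delta\ge D/2,\qquad \mathbb E_0F^{-s}\le1+s\Delta,\qquad \mathbb E_\mu F^{-s}\le1-s\Delta\quad(\mu\in S_\tau). \tag{6}$$

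Since $F\ge\sqrt{L_\pi}$, Jensen's inequality and (5) give $1-s\Delta\le\sqrt{1-sD}$, which proves the first inequality. The second follows from
$$\mathbb E_0F^{-s}+\mathbb E_\pi F^{-s}=2\mathbb E_0F^{1-s}\le2 .$$
For the third, differentiate the objective along the segment from $\pi$ to $(\delta_\mu+\delta_{-\mu})/2$. This is legitimate because $F\ge1/2$ along the segment. As $F$ is even, the derivative equals $\frac{1-s}2(\mathbb E_\mu F^{-s}-\mathbb E_\pi F^{-s})$, and it is nonpositive.

Now draw $K=\lceil64\tau^2e^{2\tau}\rceil$ independent points $v_j$ from $\pi$, and form $\widehat F$. It is an unbiased estimate of $F$, and the mean of $\mathbb E_0(\widehat F-F)^2$ is at most $e^\tau/(4K)$. Fix points that attain this bound. The map $u\mapsto u^{-s}$ is $4s$-Lipschitz on $[1/2,\infty)$. For $\|\mu\|^2\le\tau$, a change of measure and Cauchy–Schwarz therefore give
$$\mathbb E_\mu|\widehat F^{-s}-F^{-s}|\le4s\,e^{\tau/2}\,\frac{e^{\tau/2}}{2\sqrt K}\le\frac s{4\tau}\le\frac{s\Delta}2 .$$
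The function $\widehat F$ is even and convex, so (F3) applies to $\widehat F^{-s}$. Together with (6), this yields
$$\mathbb E_\mu\widehat F^{-s}\le e^{-s\Delta/2}\quad(\mu\in S_\tau),\qquad \mathbb E_\mu\widehat F^{-s}\le\mathbb E_0\widehat F^{-s}\le e^{3s\Delta/2}\quad(\mu\in V).$$

Use $\ell_{\rm mix}$ with $\alpha=8I/\Delta\le1$ and $\eta=48I/\tau=D/(24d)\le1/2$. Then $\eta^2d\le2I$. By Cauchy–Schwarz and Jensen,
$$\mathbb E_\mu e^{-s\ell_{\rm mix}}\le(\mathbb E_\mu\widehat F^{-s})^{\alpha/2}\,(\mathbb E_\mu e^{-s\ell_{\eta\mathbf I}})^{1/2}.$$
On $S_\tau$, the right side is at most $\exp\{-\frac s2(4I-2I)\}$. On $S\setminus S_\tau$, it is at most $\exp\{-\frac s2(-12I+16I-2I)\}$. Both bounds equal $e^{-sI}$, which proves (4).

*Step 3: delay and cost.* Use the test (2) with $q=\nu$. Then $sh\le2\log4<3$ and $sI=\tau/(2304\nu d)$. Lemmas 1 and 2 give $\mathbb E_\infty T\ge\gamma$ and
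$$J(T)\le\nu+\frac4{sI}\le9217\,\nu\,\frac d\tau .$$
Here $\nu\le33J^*(\gamma)$ and $d/\tau\le1+6d/\log B$. Finally, $K=O(e^{3\tau})=O(\sqrt B)$, so the cost is $O(M^2+KM)=O(B)$. ∎

Thus the cost of one dense projection, $B=M^2$, suffices for a factor $O(1+d/\log M)$. Each further gain in this factor requires a proportional increase in $\log B$. The guarantee survives finite precision when the state has a bounded range.

**Proposition 1.** *If the entries of $H\theta^{(t)}$ are bounded by $\Lambda\ge1$, the guarantee of Theorem 2 is achieved, with a larger universal $C$, by a test with $B\cdot\mathrm{polylog}(\gamma B\Lambda)$ gates.*

*Proof.* The deterministic rule needs one gate. Otherwise $1/(144\gamma d)\le sI\le1$ and $1/s\le\log\gamma$. Put $U=s^{-1}\log(6/(sI))$ and $\epsilon=sI/8$. For $\mu\in S$,
$$\mathbb E_\mu e^{-s\min\{\ell,U\}}\le e^{-sI}+sI/6\le e^{-sI/2}.$$
Set $\hat\ell=U$ if some $|x_i|>\Lambda'$. Otherwise compute a number $\hat\ell$ with $\epsilon\le\min\{\ell,U\}-\hat\ell\le2\epsilon$. Then (4) holds for $\hat\ell$ with $I/4$, for every state and attack. Under no attack,
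$$\mathbb Ee^{\hat\ell}\le e^{-\epsilon}+2Me^{U-(\Lambda'-\Lambda)^2/2}\le1$$
for a suitable $\Lambda'=\Lambda+O(\log(\gamma M))$. The proof of Lemma 2 uses only these moment bounds and independence over time, so it still applies.

On the cube $|x_i|\le\Lambda'$, the score is a quadratic polynomial plus a multiple of a log-sum-exp of affine functions. All coefficients are polynomially bounded. After subtracting the largest exponent, we can evaluate it to the required accuracy with $O(\log(\gamma B\Lambda))$-bit numbers. The same length stores $W_t$ exactly until the alarm. Each operation costs polynomially many gates in this length. ∎

## V. Lower Bounds on the Detection Delay of Tests with Limited Complexity

The *advantage* of a circuit between two distributions is the absolute difference of its acceptance probabilities. Our lower bounds on $J(T)$ use only $\theta^{(t)}\equiv0$ and $a^{(t)}\in S$. We need one lemma showing that limited tests are slow, and one showing that an unrestricted test is fast.

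**Lemma 4.** *Let $\pi$ be a prior on $S$, and let $\pi^\circ$ be a prior on $\mathbb R^M$ with $\mathrm{KL}(\pi^\circ)\le I$. Let $\gamma>256$, and suppose that $\nu=\lfloor(\log\gamma)/(8I)\rfloor$ lies in $[1,\sqrt\gamma]$. Suppose that circuits with $2\nu B$ gates have advantage at most $1/(4\nu)$ between one noisy sample under $\pi$ and one under $\pi^\circ$. Then every $B$-gate test with $\mathbb E_\infty T\ge\gamma$ has $J(T)>\nu/4$. If $\pi^\circ=\pi$, this holds without a gate limit.*

*Proof.* Suppose that $J(T)\le\nu/4$. Lemma 3 gives a test of level at most $\gamma^{-1/2}$, with power at least $3/4$ on $\nu$ independent samples under $\pi$. Replace these samples, one at a time, by samples under $\pi^\circ$. Fixing the other samples shows that each replacement costs at most $1/(4\nu)$. The power thus remains at least $1/2$. The data processing inequality gives
$$\nu I\ge\tfrac14\log\gamma-\log2>\tfrac18\log\gamma ,$$
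a contradiction. ∎

**Lemma 5.** *Let $\mathcal V\subset\mathbb R^M$ be a finite set of vectors of common squared norm $E>0$, where $E\ge8\log|\mathcal V|$. Suppose that each $\mu\in S$ has some $v\in\mathcal V$ with $\langle v,\mu\rangle=E$. Then $J^*(\gamma)\le1+8(\log\gamma+2)/E$.*

*Proof.* Use the score $\ell=\log\big(|\mathcal V|^{-1}\sum_ve^{\langle v,y\rangle-E/2}\big)$. Each $\langle v,y\rangle$ has variance at most $E$, so $\mathbb E_0e^\ell\le1$. Keeping only the term matched to $\mu$ gives
$$\mathbb E_\mu e^{-\ell/2}\le|\mathcal V|^{1/2}e^{-E/8}\le e^{-E/16}.$$
Apply Lemma 2 with $q=1$. ∎

### A. Optimality of the Trade-off

**Assumption 1.** There is $c_0>0$ such that, for all large $n$, some map $\{0,1\}^n\to\{0,1\}^{2n}$ computed by $O(n)$ gates is pseudorandom in the following sense. Circuits of size $2^{c_0n}$ have advantage at most $2^{-c_0n}$ between its output on a uniform seed and a uniform string.

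Exponentially secure local generators with linear stretch provide such maps. See [20] for sufficient conditions for their existence.

**Theorem 3.** *Under Assumption 1, there is $c>0$ such that, for all large $M$ and all $M\le B\le e^{cM}$, some model with at most $M$ meters has the following property. For every $\gamma\in[B^3,e^B]$, every $B$-gate test with $\mathbb E_\infty T\ge\gamma$ satisfies*
$$J(T)\ge c\,\frac M{\log B}\,J^*(\gamma).$$

*Proof.* Let $n=\lceil C_1\log B\rceil$, and let $m\le M$ be a multiple of $n$. Iterate the generator $m/n$ times, each time emitting half of its output and using the other half as the next seed. This gives a map $G:\{0,1\}^n\to\{0,1\}^m$ with $O(m)$ NAND gates. Replacing the rounds one at a time by uniform strings shows that, for a large constant $C_1$, circuits of size $B^4$ have advantage at most $B^{-3}$ against $G$.

*The model.* Put $\rho_U=4\sqrt{n/m}$, $\rho_L=B^{-4}$ and $R=\rho_U/\rho_L\ge2$. Introduce a real variable $w_0$, and a real variable $w_i$ for each wire of $G$. Consider the following linear forms $f$:

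- $w_i$ and $w_0-w_i$, for each wire $i$;
- $w_i+w_j+2w_k-2w_0$ and $3w_0-w_i-w_j-2w_k$, for each gate with inputs $i,j$ and output $k$.

Let $V$ be the space of vectors whose entries, in units of $\rho_L$, are
$$w_0,\quad Rw_0,\quad w_i\ \text{(all wires)},\quad w_0+\frac{f}{14R}\ \text{(all forms)},\quad R(2w_i-w_0)\ \text{(output wires)}.$$
Let the columns of $H$ be a basis of $V^\perp$. There are $O(m)$ entries. Choose $m$ as large as possible subject to having at most $M$ entries. If $c$ is small, then $m=\Theta(M)$ and $m/n$ exceeds any prescribed constant.

*The attacks.* In these units, each entry of an attack is zero or has magnitude in $[1,R]$. The first two entries force $w_0\in\{0,\pm1\}$. Also $|w_i|\le R$, so $|f|/(14R)\le1/2$.

If $w_0=0$, every form must vanish, and the vector is zero. If $w_0=1$, every form must be nonnegative. This forces $w_i\in\{0,1\}$ and $w_i+w_j+2w_k\in\{2,3\}$, which is the NAND relation. Conversely, every correct computation gives an admissible vector. Up to sign, $S$ therefore consists of one vector for each seed $\xi$, with output entries $\rho_U(2G(\xi)-1)$.

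Apply Lemma 5 to the restrictions of the attacks to the output entries. Here $E=16n$ and $|\mathcal V|\le2^{n+1}$. Since $\gamma\ge B^3$, we obtain
$$J^*(\gamma)=O\big((\log\gamma)/n\big). \tag{7}$$

*Limited tests.* Let $\pi$ use $w_0=1$ and a uniform seed. Under $\pi^\circ$, let the second entry equal $\rho_U$, let the output entries be independent and uniform on $\{\pm\rho_U\}$, and let all other entries be zero. By (1),
$$\mathrm{KL}(\pi^\circ)\le\rho_U^2/2+m\log\cosh\rho_U^2\le I:=136n^2/m .$$
The number $\nu$ of Lemma 4 then satisfies $1\le\nu\le\min\{B^2,\sqrt\gamma\}$.

Under $\pi$, the entries that $\pi^\circ$ sets to zero have magnitude at most $2\rho_L$. Setting them to zero changes the law of a sample by at most $\rho_L\sqrt M\le B^{-3}$ in total variation. After this change, fix the noise. Each reading gate is then a function of at most one bit of $G(\xi)$. A circuit with $2\nu B\le B^4$ gates thus has total advantage at most $2B^{-3}\le1/(4\nu)$.

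Lemma 4 gives $J(T)=\Omega(m\,n^{-2}\log\gamma)$. Dividing by (7) gives a ratio $\Omega(m/n)=\Omega(M/\log B)$. ∎

Let $M$ be large, $M^4\le B\le e^{cM}$, $\gamma=B^3$ and $\Lambda\le B$. Proposition 1, applied with budget $\sqrt B$, gives a $B$-gate test. Under Assumption 1, the largest ratio of the best $B$-gate delay to $J^*(\gamma)$, over models with at most $M$ meters, is therefore
$$\Theta(M/\log B).$$

### B. A Lower Bound at Fixed Signal-to-Noise Ratio

Theorem 3 hides a computation in very small entries. We now remove this feature and weaken the assumption.

**Assumption 2.** There are one-way functions secure against polynomial-size circuits.

By [12], there is then a generator $G:\{0,1\}^n\to\{0,1\}^{2n^2}$ of polynomial size against which polynomial-size circuits have advantage $n^{-\omega(1)}$.

We hide the computation in paths through a trellis. Fix a large integer $k$, and let $p=\lceil40\log k\rceil$. For a bit string $u$ of a fixed length at most $k$, its *state* at step $i$ is $(u_{\max\{1,i-2p\}},\dots,u_{i-1})$.

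A *trellis* has variables $f_i(v,0)$ and $f_i(v,1)$ for each step $i$ and state $v$. Its entries are these variables and the differences $f_i(v,0)-f_i(v,1)$. There are at most $3k4^p\le k^{57}$ entries. We impose flow conservation: $f_i(v,0)+f_i(v,1)$ equals the sum of the variables at step $i-1$ that lead to $v$. At step 1 it equals a source variable $w_0$.

Suppose that all entries lie in $\{0,\pm1\}$. Inflow 0 forces both outgoing variables to vanish, because their difference is twice one of them. Inflow 1 forces them to be $(1,0)$ or $(0,1)$. So $w_0=0$ forces the zero vector, and $w_0=1$ forces the path of a single string $u$. Denote the vector of entries of this path by $\Phi(u)$. It has two nonzero entries per step, and $u_i=\sum_vf_i(v,1)$ is a linear function of it.

**Lemma 6.** *Let $0<\rho\le1/4$ and let $k$ be large. Fix the bits of $u$ in even positions to be $w$, and let those in odd positions be independent and uniform. Let $L_w$ be the likelihood ratio of the prior $\rho\Phi(u)$. Then $\mathbb E_0L_w^2\le2$. If the even positions up to $2p$ hold zeros, then $\mathbb E_0|L_w-L_{\mathbf 0}|\le1/k$, where $\mathbf 0$ is the all-zero assignment.*

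*Proof.* Take strings $u,u'$ with independent odd bits. Let $X$ count the odd positions before their first disagreement in an odd position. Let $Y$ count the windows of $p$ consecutive odd positions on which they agree.

A step contributes to $\langle\Phi(u),\Phi(u')\rangle$ only if the two states coincide, and then it contributes at most 2. At most $2X+1$ steps $i\le2p$ contribute, and at most $2Y$ later steps do. Thus
$$\rho^2\langle\Phi(u),\Phi(u')\rangle\le(2X+1)/8+Y/4 .$$
Since $X$ is dominated by a geometric variable, $\mathbb Ee^{(2X+1)/4}\le e^{1/4}/(2-\sqrt e)<3.7$. Grouping the windows by their starting index modulo $p$ splits $Y$ into $p$ sums of independent Bernoulli$(2^{-p})$ variables. Hölder's inequality gives
$$\mathbb Ee^{Y/2}\le(1+2^{-p}e^{p/2})^k\le1+k^{-6}.$$
The first claim follows from (1) and Cauchy–Schwarz.

For the second, expand $\mathbb E_0(L_w-L_{\mathbf 0})^2$ by (1), using the same odd bits in all terms. If $Y=0$, only steps $i\le2p$ contribute. These do not depend on $w$, so the terms cancel. Since $e^{Y/2}\le3(e^{Y/2}-1)$ for $Y\ge1$,
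$$\mathbb E_0(L_w-L_{\mathbf 0})^2\le2\,\mathbb E\big[e^{(2X+1)/8+Y/4};\,Y\ge1\big]\le2\sqrt{3.7\cdot3k^{-6}}\le k^{-2}.$$
Cauchy–Schwarz completes the proof. ∎

**Theorem 4.** *Suppose that Assumption 2 holds. Fix $0<\rho\le1/4$, $0<\varepsilon<1$ and $a\ge1$. For infinitely many $M$, there is a model with $M$ meters and $\rho_L=\rho_U=\rho$ such that, for all $\gamma\in[M^3,\exp(M^a)]$,*
$$J^*(\gamma)\le\log\gamma,\qquad\text{whereas}\qquad J(T)\ge M^{1-\varepsilon}\log\gamma$$
*for every $M^a$-gate test with $\mathbb E_\infty T\ge\gamma$.*

*Proof.* Let $n$ be large and $m=n^2$. Read bit strings as integers. The constant $g$ is chosen below.

*The model.* A *cell* consists of an entry $w_0$ and $g+2$ trellises, all with source $w_0$. In the first $g+1$ trellises, linear equations set the even positions up to $2p$ to zero. The remaining even positions store data, and the odd positions are free.

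- Trellis $j\le g$ stores the wires of a NAND circuit for $G$ on a seed $\xi_j$, and one slack bit for each gate. For each gate, the sum of the two inputs plus twice the output must equal $2w_0$ plus the slack bit.
- Trellis $g+1$ stores a $2m$-bit integer $\chi$.
- The last trellis, the *output trellis*, carries a string $u$ of length $m$.

We also impose the linear equation
$$G(\xi_1)+\dots+G(\xi_g)=u+2^m\chi .$$
Let $V$ be the direct sum of $Q$ such cells, and let the columns of $H$ be a basis of $V^\perp$. On each cell, an attack is either zero or $\pm\rho$ times the encoding of a correct computation.

All strings fit when $k=n^b$, for an integer $b\ge1$ that depends only on $G$. For any fixed $g$ and large $n$, a cell has at most $n^{58b}$ entries. Take $Q=n^{\lceil116b/\varepsilon\rceil}$. Then $Q\ge M^{1-\varepsilon/2}$, and $M$ is at most a power of $n$ whose exponent does not depend on $g$. Fix $g$ so that $M^{a+1}\le n^{g-1}$.

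*The unrestricted delay.* Let $\mathcal V$ consist of the vectors $\pm\rho\Phi(u)$, placed on the output trellis of one cell, where $u$ ranges over the attainable outputs. Then $|\mathcal V|\le2Q2^{gn}$ and $E=2\rho^2n^2$. For large $n$, Lemma 5 gives $J^*(\gamma)\le\log\gamma$.

*Two priors.* Under $\pi$, one uniformly chosen cell has $w_0=1$, with uniform seeds and uniform free bits. The other cells are zero, and the vector is scaled by $\rho$. Obtain $\pi^\circ$ by replacing $u$ with an independent uniform string.

Under $\pi^\circ$, condition on the active cell, the seeds and the even bits of $u$. The trellises are then independent. By Lemma 6, the likelihood ratio has second moment at most $e^{\rho^2}2^{g+2}\le2^{g+3}$. By convexity, this bound persists after averaging over the seeds and the even bits. Under pure noise, the likelihood ratios of different cells are independent and have mean one. Hence (1) gives
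$$\mathrm{KL}(\pi^\circ)\le I:=2^{g+3}/Q .$$
The number $\nu$ of Lemma 4 satisfies $1\le\nu\le\min\{\sqrt\gamma,\ n^{g-1}\}$.

*Indistinguishability.* Fix the active cell and a circuit with $2\nu M^a$ gates, which is polynomial in $n$. Let $\zeta=(\zeta_1,\dots,\zeta_g)$ be the readings on the first $g$ trellises. For an integer $Z$, let trellis $g+1$ store $\lfloor Z/2^m\rfloor$. Define $\Psi(\zeta,Z)\in[-1,1]$ as the acceptance probability when $u=Z\bmod2^m$, minus the acceptance probability when $u$ is independent and uniform.

Fix an integer $Z_0\in[0,(g-1)2^{2m}]$, and let $U$ be uniform on $\{0,\dots,2^{2m}-1\}$. Given the quotient of $Z_0+U$ by $2^m$, the remainder is uniform, except for at most two boundary quotients. So $|\mathbb E\Psi(\zeta,Z_0+U)|\le2^{1-m}$. Both acceptance probabilities are averages, over the remaining noise and random bits, of polynomial-size circuits in $Z$. Pseudorandomness therefore gives
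$$|\mathbb E_\xi\Psi(\zeta,Z_0+G(\xi))|\le n^{-\omega(1)}, \tag{8}$$
uniformly in $\zeta$, $Z_0$ and the circuit.

Let $w(\xi)$ be the data stored for the seed $\xi$. The advantage is the absolute value of
$$\mathbb E_{\xi_1,\dots,\xi_g}\,\mathbb E_0\Big[\Psi\Big(\zeta,\sum_jG(\xi_j)\Big)\prod_{j=1}^gL_{w(\xi_j)}(\zeta_j)\Big].$$
Write each factor as $L_{\mathbf 0}+(L_{w(\xi_j)}-L_{\mathbf 0})$, and expand the product into $2^g$ terms. By Lemma 6, every resulting factor has $L^1$ norm at most one.

Consider a term that contains $L_{\mathbf 0}$ in some position $j$. The seed $\xi_j$ then occurs only inside $\Psi$, so averaging over it first and using (8) bounds the term by $n^{-\omega(1)}$. The one remaining term has magnitude at most $k^{-g}$, by Lemma 6. The advantage is thus at most $2n^{-g}\le1/(4\nu)$.

Lemma 4 now gives $J(T)>\nu/4\ge M^{1-\varepsilon}\log\gamma$ for large $n$. ∎

For fixed $\rho$, Theorem 1(a) gives delay $O(M\log\gamma)$ at linear cost. In the models of Theorem 4, raising the budget to $M^a$ gains at most a factor $O(M^\varepsilon)$, although an unrestricted test has delay at most $\log\gamma$.

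## VI. Conclusions

The $O(\gamma)$ delay guarantee of [1] can be replaced by $O(\log\gamma)$ at the same cost, with a nearly optimal constant for strong attacks. For arbitrary attacks, a budget of $B$ operations per sample achieves the minimax delay within a factor $O(1+d/\log B)$. Under Assumption 1, the worst-case loss has exactly the order $M/\log B$. Under Assumption 2, a nearly linear loss already occurs at a fixed signal-to-noise ratio.

Two questions remain open. The first is the size of the loss for amplitudes between those of Theorem 4 and Theorem 1(b). The second is whether the matrices of physical power networks permit a smaller loss.
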